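# Minimax Estimation of One-Way Network Effects in Hawkes Processes with Unstructured Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group network Hawkes process of Fang, Xu, Xu, Zhu and Guan, network effects can be estimated at rate $(mT)^{-1/2}$ from $m$ nodes observed for time $T$. That theory takes the background intensities to be periodic, smooth and shared within a few groups. We determine what remains possible when every node has its own background, subject only to a bounded mean square and a minimal average activity.

We consider a one-way effect between two known groups in a stable network whose relevant degrees are of order $d$. The triggering function is known, Lipschitz on a bounded support and positive at lag zero. If the influencing nodes form a positive fraction of the network and any two of them share boundedly many followers, the minimax risk has exact order
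$$\min\{1,\ \sqrt d/\log(mT)\}.$$
In this setting, contagion can therefore be separated from confounding with no regularity in time, and this is possible if and only if $d=o(\log^2(mT))$. The optimal estimator rests on Hilbert's inequality. The lower bound constructs random backgrounds that imitate the entire law of the contagion. For uniformly bounded backgrounds we prove a lower bound weaker by one logarithm, which on a star requires only two distinct backgrounds.

## 1. INTRODUCTION

Event times recorded on a network are often used to measure how strongly the nodes influence each other. In the Sina Weibo data of Fang et al. (2020), for instance, posts of connected users lie closer in time than posts of unconnected users. Such a pattern has two explanations. One post may trigger another, or connected users may respond to the same outside stimuli. A model separates the two through its restrictions on the background intensities.

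The group network Hawkes process (GNHP) of Fang et al. (2020) imposes three restrictions. The backgrounds repeat with a known period, are well approximated by splines, and coincide within each of finitely many groups. Under these and further conditions, their Theorem 5 gives $\sqrt{mT}$-consistent estimators of the network effects. Their discussion proposes longer seasonal cycles, unknown periods and user-specific backgrounds. This raises the question of how far the restrictions can be relaxed. Responses to breaking news, for example, satisfy none of them.

In this work we remove all three restrictions. A background can then reproduce any realized path of the network intensity, so one might expect the network effect to be lost. It is not lost, because triggering has a direction in time. We weight each pair of events by the reciprocal of its signed time gap. The contribution of the backgrounds to this statistic is bounded by Hilbert's inequality, while the contribution of triggering grows logarithmically. This yields a consistent estimator that never fits a background.

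Our main theoretical result is that this estimator is rate optimal. We study a one-way effect between known groups, under the kernel, stability and degree conditions of Section 4.1. When influencing nodes share boundedly many followers, the minimax risk over backgrounds of bounded mean square is of order $\min\{1,\sqrt d/\log(mT)\}$. A small target accuracy $\delta$ thus requires $\log(mT)$ of order $\sqrt d/\delta$. We also find the exact rate for networks in which small classes of influencing nodes have identical followers. Matching finitely many moments would not suffice for these lower bounds, since the imitation must be accurate to a power of $mT$ while the signal is only logarithmically small.

Section 2 describes the model and earlier work, and Section 3 defines the estimator. Section 4 states the theorems, which Section 5 applies to several networks. Section 6 discusses their limits. All proofs are in the Supplementary Material that follows.

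## 2. NETWORK HAWKES PROCESS WITH UNSTRUCTURED BACKGROUNDS

### 2.1 The Model

Let $A=(a_{ij})$ be a known adjacency matrix with zero diagonal, where $a_{ij}=1$ means that $i$ follows $j$. Put $d_i=\sum_ja_{ij}$. Node $i$ has a label $g_i\in[G]$. The counting processes $N_1,\dots,N_m$ start empty at time zero and have intensities
$$\lambda_i(t)=\mu_i(t)+\sum_{j=1}^m\int_{[0,t)}h_{ij}(t-s)\,dN_j(s),\qquad 0\le t\le T,\tag{1}$$
where
$$h_{ij}=b_{ij}f_{ij},\qquad b_{ij}=\beta_{g_i}I(i=j)+\phi_{g_ig_j}a_{ij}/d_i,$$
with $0/0=0$. The triggering function $f_{ij}$ is a probability density that depends only on $g_i$ and on whether $i=j$. We choose the time unit so that these densities vanish outside $[0,1]$, and assume $T\ge1$. Model (1) is the GNHP with the group background $\mu_{g_i}$ replaced by a node-specific function $\mu_i\ge0$.

We call $\mathcal C_1=\{i:g_i=1\}$ the *followers* and $\mathcal C_2=\{j:g_j=2\}$ the *leaders*. Both sets are nonempty. The target is the effect $\phi=\phi_{12}$ of leaders on followers, and $f$ denotes its triggering function. The *audience* of a leader is the set of nodes in $\mathcal C_1$ that follow it. Define the $m\times m$ matrix
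$$W_{ij}=I(i\in\mathcal C_1,\ j\in\mathcal C_2)\,a_{ij}/d_i.$$

For a fixed $R>1$ we use two classes of measurable backgrounds:
$$\mathcal M_2=\Big\{\mu\ge0:\ \frac1{mT}\sum_{i=1}^m\int_0^T\mu_i^2\le R^2,\quad \frac1{|\mathcal C_2|T}\sum_{j\in\mathcal C_2}\int_0^T\mu_j\ge\frac1R\Big\},$$
$$\mathcal M_\infty=\{\mu:\ 1/R\le\mu_i(t)\le R\text{ for all }i,t\}\subset\mathcal M_2.$$

**Notations.** Throughout, $n=mT$ and $L=\log n$. Limits are taken as $n\to\infty$, so either $m$ or $T$ may stay bounded. We write $B=(b_{ij})$, and $\|\cdot\|_{\rm op}$ is the spectral norm. The constants $c,C$ never depend on $m$, $T$ or the degrees, and $C$ may change between occurrences.

### 2.2 Branching Structure

We use the cluster representation of Hawkes and Oakes (1974). An event is a point of $[m]\times[0,T]$, and integrals over this space include a sum over nodes. For $x=(i,t)$ and $y=(j,s)$, put $H(x,y)=h_{ij}(t-s)I(t>s)$. Parent events form a Poisson process with intensity $\mu$. Every event $y$ independently produces children according to a Poisson process with intensity $H(\cdot,y)$.

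Let $\bar H=\sum_{l\ge1}H^l$, where powers are compositions of integral operators. The mean intensity is $\Lambda=\mu+\bar H\mu$. Ordered pairs of distinct events have density $\Lambda(x)\Lambda(y)+\Gamma(x,y)$, where
$$\Gamma(x,y)=\bar H(x,y)\Lambda(y)+\bar H(y,x)\Lambda(x)+\int\bar H(x,z)\bar H(y,z)\Lambda(z)\,dz.\tag{2}$$
The first two terms count pairs in which one event descends from the other. The third counts the other pairs in a family by their last common ancestor.

### 2.3 Comparisons with Existing Literature

One line of research handles varying backgrounds by assuming structure. Cai, Zhang and Guan (2024) use splines, Fuchs-Kreiss, Mammen and Polonik (2025) model common drivers through covariates, and Jung and Lee (2026) study a latent common signal. Jitter methods (Amarasingham et al., 2012) require the background to vary more slowly than the interaction. Chen et al. (2023) relate the bias of maximum likelihood to the inner product of two backgrounds and reduce it by smoothing.

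The closest method is that of Mossel and Sridhar (2026). They compare how often an event at one node shortly precedes or shortly follows an event at another. Together with counts of triples, this recovers bounded-degree graphs when the backgrounds have bounded logarithmic derivatives. We use the same asymmetry at all scales at once, which removes the need for regularity. The weighting goes back to Lukács (1920), who recovered the jump of a function from the logarithmic growth of its conjugate Fourier series.

A second line concerns impossibility. Shalizi and Thomas (2011) show that homophily and contagion are generically confounded. The preprint *When is a Hawkes process a Cox process?* (2026) shows that a stationary univariate exponential Hawkes process has exactly the law of a Cox process. One-way effects behave differently, since they remain estimable in our setting. Delattre and Fournier (2016) and Hayes and Levin (2024) show that large degrees weaken inference in mean-field Hawkes and linear-in-means models. To our knowledge, neither the logarithmic minimax rate nor the threshold $d\asymp\log^2(mT)$ has appeared before.

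Several tools in the lower bound are borrowed. The logarithmic factorization of a triangular matrix is classical (Kwapień and Pełczyński, 1970), and its dyadic form also underlies private counting (Dwork et al., 2010). Signed mixtures of Poisson laws appear in Gardiner and Chaturvedi (1977). Lemma 4 uses the Hubbard–Stratonovich identity, and the final reduction is the method of two fuzzy hypotheses (Tsybakov, 2009).

## 3. MODEL ESTIMATION

### 3.1 A Reciprocal Gap Statistic

Let $\epsilon=n^{-1/3}$ and $\psi(u)=u^{-1}I(\epsilon<|u|\le1)$. For an $m\times m$ matrix $U$ with $\|U\|_{\rm op}\le1$, define
$$S(U)=\sum_{i,j}U_{ij}\int_0^T\!\!\int_0^T\psi(t-s)\,dN_i(t)\,dN_j(s).$$
The Fourier transform of $\psi$ satisfies
$$|\widehat\psi(\xi)|=2\Big|\int_\epsilon^1\frac{\sin(\xi u)}u\,du\Big|\le2\int_0^\pi\frac{\sin u}u\,du<4.\tag{3}$$
Convolution with $\psi$ therefore has norm at most $4$ on $L^2$, which is a form of Hilbert's inequality. In contrast, $\int\psi f=f(0)L/3+O(1)$ for a Lipschitz triggering function $f$.

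### 3.2 Choice of the Network Weights

Write $W=\sum_ls_l\mathbf u_l\mathbf v_l^\top$ for the singular value decomposition with $s_l>0$, and set $U_W=\sum_l\mathbf u_l\mathbf v_l^\top$. This matrix is supported on $\mathcal C_1\times\mathcal C_2$, and it maximizes $\sum_{i,j}U_{ij}W_{ij}$ subject to $\|U\|_{\rm op}\le1$. It generally gives nonzero weight to unconnected pairs. Put
$$e_j=(U_W^\top W)_{jj}=\{(W^\top W)^{1/2}\}_{jj},\qquad V=\sum_{j\in\mathcal C_2}e_jN_j(T).$$
The estimator $\widehat\phi$ is the point of $[0,1]$ closest to
$$\frac{3\,S(U_W)}{f(0)\,L\,V},$$
with $\widehat\phi=0$ when $V=0$.

## 4. THEORETICAL PROPERTIES

### 4.1 Technical Assumptions

Fix constants $F,K\ge1$ and $c_B\in(0,1)$.

**Assumption 1.** Every triggering function is bounded by $F$ and is $F$-Lipschitz on $[0,1]$. The function $f$ is known, and $f(0)\ge1/F$.

**Assumption 2.** All row sums and column sums of $B$ are at most $c_B$.

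**Assumption 3.** The sets $\mathcal C_1,\mathcal C_2$ are known, and $|\mathcal C_2|\ge m/K$. For some $d\ge1$, every follower has $d\le d_i\le Kd$, and every audience has between $d/K$ and $Kd$ members.

**Assumption 4.** The leaders can be divided into classes of a common size $q\le\min(d,L^{1/4})$ such that:

- (a) leaders in the same class have the same audience;
- (b) audiences of leaders in different classes share at most $Kq$ members.

Assumption 1 covers the truncated exponential kernel used in the GNHP. Assumption 2 adds a column condition to the usual stability condition, which bounds the moments of family sizes. The main case of Assumption 4 is $q=1$. Part (a) is then empty, and part (b) says that two leaders have boundedly many common followers.

Let $\Theta$ be the set of coefficients $\beta_g,\phi_{gg'}\in[0,1]$ that satisfy Assumption 2 and $\phi_{21}=0$. The last condition is what we mean by a one-way effect. Momentum, effects within groups and feedback through other groups are allowed.

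### 4.2 Estimation Consistency without Regularity

**Theorem 1.** *Under Assumptions 1–2, for all $\mu\in\mathcal M_2$ and $\|U\|_{\rm op}\le1$,*
$$\Big|E\,S(U)-\frac L3\sum_{i,j}(U_{ij}-U_{ji})\,h_{ij}(0)\,EN_j(T)\Big|\le Cn,\qquad \operatorname{Var}S(U)\le Cn^{5/3}.$$

The proof is in Section A.1. The theorem can be used without knowing the labels. Let $\mathcal E=\{(i,j):a_{ij}=1,\ a_{ji}=0\}$, let $d_{\max}$ bound all in-degrees and out-degrees, and take $U_{ij}=I\{(i,j)\in\mathcal E\}/d_{\max}$. Then $3d_{\max}S(U)/(nL)$ estimates $n^{-1}\sum_{(i,j)\in\mathcal E}h_{ij}(0)EN_j(T)$ with mean absolute error $O(d_{\max}/L)$.

For the next result, let $c_{jj'}$ be the number of common members of the audiences of $j$ and $j'$. Define the overlap index
$$\bar q=d^{-2}\max_{j\in\mathcal C_2}\sum_{j'\in\mathcal C_2}c_{jj'}^2.$$

**Theorem 2.** *Under Assumptions 1–3, for all large $n$,*
$$\sup_{\Theta,\ \mathcal M_2}E|\widehat\phi-\phi|\le C\min\Big\{1,\frac{\sqrt{d\bar q}}L\Big\}.$$
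*Moreover, $\bar q\le K^3d$ always holds, and $\bar q\le2K^3q$ under Assumption 4.*

The proof is in Section A.2.

### 4.3 Lower Bounds

Write $P_{\phi,\mu}$ for the law of (1) when $\phi_{12}=\phi$ and all other coefficients vanish. In the next theorem, the estimator may use the labels and the knowledge that these coefficients vanish.

**Theorem 3.** *Suppose that Assumption 1 holds and that $d_i\ge d\ge1$ for every follower. There are $c=c(F,R)>0$ and $n_0=n_0(F,R,K)$ such that, for $n\ge n_0$, every $\phi_0\ge0$ and every estimator $\widetilde\phi$,*
$$\max_{\phi\in\{\phi_0,\ \phi_0+\delta\}}\ \sup_{\mu\in\mathcal M}P_{\phi,\mu}\big(|\widetilde\phi-\phi|\ge\delta/2\big)\ge\frac13$$
*in each of the following cases.*

*(a) $\mathcal M=\mathcal M_2$, every audience has at most $Kd$ members, Assumption 4(a) holds, and $0<\delta\le c\min\{1,\sqrt{dq}/L\}$.*

*(b) $\mathcal M=\mathcal M_\infty$ and $0<\delta\le c\min\{1,\sqrt d/L^2\}$, with no further condition on the network.*

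*The conclusion remains true if followers with identical rows of $W$ are required to have identical backgrounds.*

The proof is in Sections B and C. Since $\phi_0$ is arbitrary, the slow rate is not a boundary effect at $\phi=0$. Since $R$ may be close to one, a small fixed amount of background variation is enough to cause it.

### 4.4 The Minimax Rate

Let $\mathfrak R(\mathcal M)=\inf_{\widetilde\phi}\sup_{\Theta,\mathcal M}E|\widetilde\phi-\phi|$.

**Theorem 4.** *Under Assumptions 1, 3 and 4, for all large $n$,*
$$\mathfrak R(\mathcal M_2)\asymp\min\Big\{1,\frac{\sqrt{dq}}{\log(mT)}\Big\},$$
*with constants depending only on $F,K,R,c_B$. The estimator $\widehat\phi$ attains this order. In particular, when $q=1$, uniformly consistent estimation over $\Theta$ and $\mathcal M_2$ is possible if and only if $d=o(\log^2(mT))$. For $q=1$ we also have*
$$c\min\{1,\sqrt d/L^2\}\le\mathfrak R(\mathcal M_\infty)\le C\min\{1,\sqrt d/L\}.$$

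The proof is in Section C.3.

## 5. NETWORK EXAMPLES

**Disjoint pairs.** If leaders and followers are matched in pairs, the rate over $\mathcal M_2$ is $1/\log(mT)$. This includes a single pair observed for a long time. It also includes many pairs with periodic backgrounds observed for at most one period, since periodicity then imposes no restriction.

**Networks without four-cycles.** On a $d$-regular bipartite network in which two leaders share at most one follower, the rate is $\min\{1,\sqrt d/L\}$ for every $d$.

**Complete bipartite blocks.** On disjoint copies of the complete bipartite graph with $d\le L^{1/4}$ nodes on each side, we have $q=d$, and the rate is $d/L$. Thus two networks with the same degrees can have minimax risks that differ by a factor $\sqrt d$.

**A star.** Let $m-1$ nodes follow one leader. Theorem 3(b) gives a lower bound of order $1/\log^2(mT)$ with one background for the leader and one shared by all followers. On this network, two known groups with bounded backgrounds do not restore a polynomial rate.

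## 6. DISCUSSION

The $\sqrt{mT}$ theory of the GNHP cannot be extended to unstructured backgrounds. In the setting of Theorem 4, consistency survives at a logarithmic rate, and only for degrees below a polylogarithmic threshold. There is no conflict with Fang et al. (2020). Our least favorable backgrounds are aperiodic step functions on a very fine grid, and the star also violates their condition on group proportions.

Several questions remain. For $\mathcal M_\infty$ our bounds differ by a factor of up to $L$. The sharp result assumes known roles, a one-way effect and $f(0)>0$. We do not determine the rate for reciprocal effects, for networks with hubs, or for general patterns of audience overlap. The results are asymptotic, and we have not optimized the constants.

## SUPPLEMENTARY MATERIAL

## A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Put $Q(x,y)=U_{ij}\psi(t-s)$ for $x=(i,t)$ and $y=(j,s)$. By (3), $Q$ has operator norm at most $4$ on $L^2$. By Assumption 2 and the Schur test, $H$ has norm at most $c_B$ on $L^1$ and on $L^2$. Hence
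$$\|\Lambda\|_2\le C\sqrt n,\qquad\|\Lambda\|_1\le Cn.$$
We have $\sum_iH((i,t),z)\le c_BF$ and $\|H^l(\cdot,y)\|_1\le c_B^l$. Together with $\bar H-H=H\bar H$, these give, for $t>s$,
$$\|\bar H(\cdot,y)\|_1\le C,\qquad\sum_i\bar H((i,t),y)\le C,\qquad\sum_i(\bar H-H)((i,t),y)\le C(t-s).\tag{4}$$
In particular, $\|\bar H(\cdot,y)\|_2\le C$.

**The mean.** We integrate $Q$ against $\Lambda\otimes\Lambda+\Gamma$. The product term is at most $4\|\Lambda\|_2^2\le Cn$ in absolute value. The last term of (2) contributes at most
$$4\int\|\bar H(\cdot,z)\|_2^2\,\Lambda(z)\,dz\le Cn.$$
In the first two terms of (2), replacing $\bar H$ by $H$ costs $O(n)$. This follows from (4), $|U_{ij}|\le1$ and $\int|u\psi(u)|\,du\le2$. Since $\psi$ is odd, what remains is
$$\sum_{i,j}(U_{ij}-U_{ji})\int_0^T\Lambda_j(s)\int_0^{T-s}\psi(u)h_{ij}(u)\,du\,ds.$$
By Assumption 1, the inner integral equals
$$h_{ij}(0)\log(1/\epsilon)+O\Big(b_{ij}\Big\{1+\log_+\frac1{T-s}\Big\}\Big).$$
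The function in braces has squared integral $O(T)$. The column condition and the Cauchy–Schwarz inequality bound the total error by $Cn$. This proves the first claim.

**The variance.** Replacing $U$ by $(U-U^\top)/2$ leaves $S(U)$ unchanged, so we may assume that $Q$ is symmetric. The families form a Poisson process whose intensity measure $\mathsf m$ has mass $\|\mu\|_1\le Rn$. The size $|\mathcal F|$ of a family is dominated by the total progeny of a Galton–Watson tree with Poisson$(c_B)$ offspring. Therefore
$$\int|\mathcal F|^4\,d\mathsf m\le Cn.\tag{5}$$
Put $Q(\mathcal F,\mathcal F')=\sum_{x\in\mathcal F,\,y\in\mathcal F'}Q(x,y)$, and write $S=S_1+S_2$ with
$$S_1=\sum_{\mathcal F}Q(\mathcal F,\mathcal F),\qquad S_2=\sum_{\mathcal F\ne\mathcal F'}Q(\mathcal F,\mathcal F').$$
By (5), $\operatorname{Var}S_1\le C\epsilon^{-2}n$. The Mecke formula gives
$$\operatorname{Var}S_2=4\int\Big\{\sum_{x\in\mathcal F}(Q\Lambda)(x)\Big\}^2d\mathsf m+2\iint Q(\mathcal F,\mathcal F')^2\,d\mathsf m\,d\mathsf m.$$
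Let $\Lambda^*(x)=\Lambda(x)+\int\Gamma(x,y)\,dy$. Then $\int|\mathcal F|\sum_{x\in\mathcal F}g(x)\,d\mathsf m=\int g\Lambda^*$ for $g\ge0$. By (2) and (4), $\Lambda^*\le C(\Lambda+\bar H\Lambda)$, so $\|\Lambda^*\|_2\le C\sqrt n$. Also,
$$\sup_x\int Q(x,y)^2\,dy\le\|\psi\|_2^2\le2/\epsilon.$$
Apply Cauchy–Schwarz within families, and then the Schur test to the kernel $Q(x,y)^2$. This gives
$$\operatorname{Var}S_2\le4\|Q\Lambda\|_\infty\|Q\Lambda\|_2\|\Lambda^*\|_2+\frac4\epsilon\|\Lambda^*\|_2^2\le C\big(\epsilon^{-1/2}n^{3/2}+\epsilon^{-1}n\big).$$
With $\epsilon=n^{-1/3}$, both variances are $O(n^{5/3})$. ∎

### A.2 Proof of Theorem 2

Let $\Sigma=W^\top W$. Hölder's inequality for the spectral measure of $\Sigma$ at coordinate $j$ gives $\Sigma_{jj}\le e_j^{2/3}\{(\Sigma^2)_{jj}\}^{1/3}$. For a leader $j$, Assumption 3 yields $\Sigma_{jj}\ge1/(K^3d)$ and $(\Sigma^2)_{jj}\le\bar q/d^2$. Hence
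$$e_*:=\min_{j\in\mathcal C_2}e_j\ge K^{-9/2}(d\bar q)^{-1/2},\qquad\max_je_j\le\|W\|_{\rm op}\le\sqrt K.$$
The risk never exceeds one, so it suffices to bound it by $C/(e_*L)$ when $e_*L\ge1$.

We have $EV\ge e_*n/(KR)$, and $\operatorname{Var}V\le Cn$ by (5). Thus $P(V<EV/2)\le CL^2/n$. Because $\phi_{21}=0$, the sum in Theorem 1 equals $\phi f(0)EV$ for $U=U_W$. Consequently,
$$E\big|S(U_W)-\tfrac13L\phi f(0)V\big|\le C(n+n^{5/6}+L\sqrt n)\le Cn.$$
Splitting on the event $\{V\ge EV/2\}$ gives
$$E|\widehat\phi-\phi|\le\frac C{e_*L}+\frac{CL^2}n\le\frac C{e_*L}.$$

Finally, $c_{jj'}\le Kd$ and $\sum_{j'}c_{jj'}\le K^2d^2$, so $\bar q\le K^3d$. Under Assumption 4, $\sum_{j'}c_{jj'}^2\le q(Kd)^2+Kq\cdot K^2d^2$, so $\bar q\le2K^3q$. ∎

## B. Imitating a Single Source

In this section, $n$ is large and $1\le q\le L^{1/4}$. The norm of a signed measure is its total variation.

Fix a dyadic number $\Delta\in(n^{-2}/2,n^{-2}]$. All backgrounds and kernels below are constant on the cells of the grid of mesh $\Delta$. Let $\lambda\ge0$ be a function on $[0,1)$, let $a\ge0$ be a function on $[0,2)$, and let $k\ge0$ be a kernel on $[0,2)\times[0,1)$. Define $P^k_{\lambda,a}$ as the law of the following pair $(N,M)$.

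- The source $N$ is Poisson with intensity $q\lambda$.
- Given $N$, the receiver $M$ is Poisson with intensity $L(a+kN)$, where $kN(x)=\sum_{y\in N}k(x,y)$.

For a measure $\pi$ on pairs $(\lambda,a)$, let $P^k_\pi$ be the corresponding mixture. Lemma 3 imitates the part of the kernel near its discontinuities, and Lemma 4 imitates the rest.

### B.1 Two Preliminary Lemmas

Let $\nu(k)$ be the least $\kappa$ for which
$$k(x,y)=\kappa\,E\{\xi(x)\zeta(y)\},\qquad|\xi|\le1,\ |\zeta|\le1,\tag{6}$$
where $(\xi,\zeta)$ is a random pair of step functions taking finitely many values. This is a norm on a finite-dimensional space. It is submultiplicative under pointwise products and does not increase under restriction to a rectangle.

Fix a dyadic number $\ell\in(L^{-12}/2,L^{-12}]$, and divide $[0,1)$ into *short intervals* of length $\ell$. Write $I(y)$ for the one containing $y$, and put $\bar I=I\cup(I+1)$. Let $[x]$ be the left endpoint of the $\Delta$-cell containing $x$. Define
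$$k^{\rm all}(x,y)=f([x]-[y])\,\mathbb 1\{[y]<[x]\le[y]+1\},$$
$$k^{\rm near}(x,y)=k^{\rm all}(x,y)\,\mathbb 1\{x\in\bar I(y)\},\qquad k^{\rm far}=k^{\rm all}-k^{\rm near}.$$

**Lemma 1.** *We have $\sup_y\int|k^{\rm all}(x,y)-f(x-y)|\,dx\le C\Delta$, $\nu(k^{\rm all})\le CL$ and $\nu(k^{\rm far})\le C\log L$.*

*Proof.* The first bound follows from Assumption 1.

Extend $f$ from $[0,1]$ to an even, $2$-periodic Lipschitz function $\bar f$. Its Fourier coefficients are absolutely summable, by Cauchy–Schwarz and Parseval's identity. The addition formula for the cosine then gives $\nu\{\bar f([x]-[y])\}\le C$.

On $2^s$ ordered points, the matrix $\mathbb 1(y<x)$ is a sum of $s$ matrices, one for each dyadic level. The matrix of a level is the sum, over the intervals of that level, of $\mathbb 1(x\in\text{right half})\mathbb 1(y\in\text{left half})$. Attaching an independent random sign to each interval represents it as in (6) with $\kappa=1$. Hence $\nu\{\mathbb 1(y<x)\}\le s$.

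On each of $\{x<1\}$ and $\{x\ge1\}$, the indicator in $k^{\rm all}$ is such a matrix on $1/\Delta$ points, or its complement. For $k^{\rm far}$, the corresponding indicator is such a matrix on $1/\ell$ points, or its transpose. Submultiplicativity finishes the proof. ∎

**Lemma 2.** *For every $p\ge1$ there are real numbers $\mathsf c_0,\dots,\mathsf c_p$ with $|\mathsf c_j|\le4\cdot2^{-j}$ such that*
$$\Big\|\sum_{j=0}^p\mathsf c_je^{j^4X}-X\Big\|\le\frac{16}{(p+1)!}$$
*for every element $X$ of a unital Banach algebra with $\|X\|\le p^{-4}$.*

*Proof.* Let $\mathsf c_j$ be the derivative at zero of the $j$th Lagrange polynomial for the nodes $0,1^4,\dots,p^4$. Then $\sum_j\mathsf c_jj^{4s}=\mathbb 1(s=1)$ for $0\le s\le p$. For $j\ge1$,
$$|\mathsf c_j|^{-1}=j^4\prod_{1\le i\le p,\ i\ne j}|1-j^2/i^2|\,(1+j^2/i^2).$$
The sine product gives $\prod_{i\ge1,\,i\ne j}|1-j^2/i^2|=1/2$, and omitting the factors with $i>p$ increases this product. Also $\prod_{i<j}(1+j^2/i^2)\ge2^{j-1}$. This bounds $\mathsf c_j$ for $j\ge1$, and $\mathsf c_0=-\sum_{j\ge1}\mathsf c_j$ gives $|\mathsf c_0|\le4$. Expanding the exponentials leaves an error of at most $8\sum_{s>p}1/s!$. ∎

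### B.2 Lags near the Discontinuities

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $1\le D\le L^2$ and $0<\varepsilon\le\varepsilon_0$. Suppose that $k\ge0$ vanishes outside the rectangles $\bar I\times I$, and that its restriction to each has $\nu$-norm at most $\varepsilon\sqrt D$. Then there are priors $\pi_0,\pi_1$ with*
$$\|P^k_{\pi_1}-P^0_{\pi_0}\|\le n^{-4}.$$
*Under each of them, $\int\lambda\le3$ almost surely, and for all $x,y$,*
$$E\{\lambda(y)-1\}^2\le C\varepsilon,\qquad Ea(x)\le C\varepsilon,\qquad Ea(x)^2\le C\varepsilon D.\tag{7}$$

*Proof.* In Steps 1–3 we work on one rectangle $\bar I\times I$, where (6) holds with $\kappa=\varepsilon\sqrt D$. We first approximate the triggered law by a signed mixture of Poisson laws. We then choose a prior that cancels the negative weights.

**Step 1: an expansion.** Consider finite signed measures on pairs of finite configurations, one in $I$ and one in $\bar I$. They form a commutative Banach algebra under superposition. Its unit $\mathbf 1$ is the unit mass at the empty pair. Let $\langle y\rangle$ and $\langle x\rangle'$ be the unit masses at a single source point and a single receiver point. Put
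$$X(g)=q\int_Ig(y)(\langle y\rangle-\mathbf 1)\,dy,\qquad X'(g)=L\int_{\bar I}g(x)(\langle x\rangle'-\mathbf 1)\,dx.$$
Both have norm at most $4L\ell\|g\|_\infty$. For a state $z=(\lambda,a)$, the compound Poisson formula gives
$$P_z^0=\exp\{X(\lambda)+X'(a)\},\qquad P_z^k=P_z^0\exp(\Xi_z),$$
where
$$\Xi_z=q\int_I\lambda(y)\langle y\rangle\big(e^{X'(k(\cdot,y))}-\mathbf 1\big)\,dy.$$
Take independent copies $(\xi_l,\zeta_l)$ of the pair in (6), and put $g_l=\lambda\zeta_1\cdots\zeta_l$. Then
$$\Xi_z=\sum_{l\ge1}\frac{\kappa^l}{l!}\,E\Big[\Big\{\Big(q\int_Ig_l\Big)\mathbf 1+X(g_l)\Big\}X'(\xi_1)\cdots X'(\xi_l)\Big].\tag{8}$$

**Step 2: a signed mixture.** For a state with $\lambda\ge1$ and $a\ge0$, define $t_z\ge1$ and two amplitudes by
$$t_z^2=1+\max\Big\{\frac{\|\lambda-1\|_\infty}{\sqrt D},\frac{\|a\|_\infty}D\Big\},\qquad\alpha=\sqrt D\,t_z,\qquad\alpha'=D\,t_z.$$
Note that $\|\lambda\|_\infty\le\sqrt D\,t_z^2$. Call $z$ *regular* if $t_z\le(10L)^4$, and fix such a state. With $p=\lceil L\rceil$, we have
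$$4L\ell\alpha\le4L\ell\alpha'\le p^{-4},\qquad16/(p+1)!\le n^{-5}.\tag{9}$$

Let $\rho$ be a signed measure on increments $u=(u_1,u_2)$, which are pairs of nonnegative step functions. Define
$$\widehat\rho=\int P_u^0\,\rho(du),\qquad\|\rho\|_z=\int e^{|u|^{1/4}/2}\,|\rho|(du),\qquad|u|=\max\Big\{\frac{\|u_1\|_\infty}\alpha,\frac{\|u_2\|_\infty}{\alpha'}\Big\}.$$
The map $\rho\mapsto\widehat\rho$ takes convolutions to products, and $\|\widehat\rho\|\le\|\rho\|_z$. The norm $\|\cdot\|_z$ is submultiplicative because $|u|^{1/4}$ is subadditive.

Write $\boldsymbol\delta_u$ for the unit mass at $u$. For $\|g\|_\infty\le\|\lambda\|_\infty$ and $\|\xi\|_\infty\le1$, set
$$\mathsf s(g)=\frac{\|\lambda\|_\infty}\alpha\sum_{j=0}^p\mathsf c_j\Big\{\boldsymbol\delta_{(j^4\alpha g_+/\|\lambda\|_\infty,\,0)}-\boldsymbol\delta_{(j^4\alpha g_-/\|\lambda\|_\infty,\,0)}\Big\},$$
$$\mathsf s'(\xi)=\frac1{\alpha'}\sum_{j=0}^p\mathsf c_j\Big\{\boldsymbol\delta_{(0,\,j^4\alpha'\xi_+)}-\boldsymbol\delta_{(0,\,j^4\alpha'\xi_-)}\Big\}.$$
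Both measures have total mass zero. Since $e^{1/2}<2$, Lemma 2 and (9) give
$$\|\mathsf s(g)\|_z\le\frac{C\|\lambda\|_\infty}\alpha,\qquad\|\widehat{\mathsf s(g)}-X(g)\|\le\frac{2\|\lambda\|_\infty}{\alpha n^5},$$
$$\|\mathsf s'(\xi)\|_z\le\frac C{\alpha'},\qquad\|\widehat{\mathsf s'(\xi)}-X'(\xi)\|\le\frac2{\alpha'n^5}.$$
By (9), we also have $|q\int_Ig|\le\|\lambda\|_\infty/\alpha$.

Define $\rho_z$ by the series (8), replacing $\mathbf 1,X,X'$ by $\boldsymbol\delta_0,\mathsf s,\mathsf s'$ and products by convolutions. It has total mass zero. Since $\kappa/\alpha'\le\varepsilon$,
$$\|\rho_z\|_z\le\frac{C\|\lambda\|_\infty}\alpha\big(e^{C\kappa/\alpha'}-1\big)\le\frac{C\varepsilon\|\lambda\|_\infty}{D\,t_z^2}\le C\varepsilon.\tag{10}$$
Replacing the $l+1$ factors of each term one at a time gives
$$\|\widehat\rho_z-\Xi_z\|\le\frac{C\|\lambda\|_\infty}{\alpha n^5}\sum_{l\ge1}\frac{(l+1)(C\kappa/\alpha')^l}{l!}\le Cn^{-5}.$$

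Let $\tau_z=\exp(\rho_z)-\boldsymbol\delta_0$, using the convolution exponential. This measure has mass zero, and
$$\|P_z^k-P_z^0(\mathbf 1+\widehat\tau_z)\|\le Cn^{-5}.\tag{11}$$
At the base state $z_0=(1,0)$, the bound (10) gains a factor $1/D$. Hence, for an absolute constant $C_1$,
$$\|\tau_z\|_z\le C_1\varepsilon,\qquad\|\tau_{z_0}\|_{z_0}\le C_1\varepsilon/D.\tag{12}$$
Set $\tau_z=0$ for states that are not regular.

**Step 3: removing the signs.** Let $\mathsf T^\pm(z,\cdot)$ be the images of the positive and negative parts of $\tau_z$ under $u\mapsto z+u$. Define two nonnegative, countably supported measures by
$$\widetilde\pi_1=\sum_{l\ge0}\boldsymbol\delta_{z_0}(\mathsf T^-)^l,\qquad\widetilde\pi_0=\boldsymbol\delta_{z_0}+\widetilde\pi_1\mathsf T^+.$$
To bound them, put $\Phi(z)=\exp(t_z^{1/4}/2)$. Since $t_{z+u}^2\le t_z^2+t_z|u|$, we have $t_{z+u}\le t_z+|u|$. Thus $\mathsf T^\pm\Phi(z)\le\|\tau_z\|_z\Phi(z)$. If $C_1\varepsilon_0\le1/2$, then (12) and a geometric series give
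$$\int\Phi\,d(\widetilde\pi_e-\boldsymbol\delta_{z_0})\le C\varepsilon/D,\qquad e=0,1.\tag{13}$$
The identity $\widetilde\pi_1=\boldsymbol\delta_{z_0}+\widetilde\pi_1\mathsf T^-$ implies
$$\widetilde\pi_0=\widetilde\pi_1+\widetilde\pi_1(\mathsf T^+-\mathsf T^-).$$
The two measures therefore have the same total mass, which is at least one. Moreover,
$$P^0_{\widetilde\pi_0}=\int P_z^0(\mathbf 1+\widehat\tau_z)\,\widetilde\pi_1(dz).$$

A state that is not regular has $\Phi>n^5$, so these states have mass $O(n^{-5})$ by (13). Restrict $\widetilde\pi_0$ and $\widetilde\pi_1$ to regular states and normalize them. By (11), the resulting two mixtures differ by $O(n^{-5})$.

The functions $\lambda-1$ and $a$ vanish at $z_0$. Elsewhere they are bounded by $\sqrt D\,t_z^2$ and $Dt_z^2$, respectively. Since $t_z^4\le C\Phi(z)$, the bounds (7) follow from (13).

**Step 4: combining the short intervals.** Use these priors independently on the $1/\ell$ rectangles. The distance between the mixtures is at most $CL^{12}n^{-5}$. The variables $\int_I\lambda$ are independent and, by regularity, at most $CL^{-3}$. For small $\varepsilon_0$, their sum has mean at most $3/2$. The multiplicative Chernoff bound gives $P(\int\lambda>3)\le\exp(-L^3/C)$. Conditioning both priors on $\int\lambda\le3$ completes the proof. ∎

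### B.3 The Remaining Lags

Put $r=\lceil10L/\log L\rceil$.

**Lemma 4.** *Let $k_1,k_2\ge0$. Suppose that $\int\lambda\le3$ almost surely under $\pi_0$ and $\pi_1$, and that $\|P^{k_1}_{\pi_1}-P^0_{\pi_0}\|\le n^{-4}$. Choose $0<\sigma_y^2\le(\log L)/(10r)$, and put $\sigma_x=\nu(k_2)/\sigma_y$. There are priors $\Pi_0,\Pi_1$ on triples $(\lambda^*,a,a')$, with $a'$ real-valued, that have the following properties.*

*(i) Under $\Pi_0$, draw $(N,M)\sim P^0_{\lambda^*,a}$ and put $Y=a'$. Under $\Pi_1$, draw $(N,M)\sim P^{k_1}_{\lambda^*,a}$ and put $Y=a'+k_2N$. The two laws of $(N,M,Y)$ differ by at most $n^{-3}$.*

*(ii) For $e=0,1$, the prior $\Pi_e$ can be realized as*
$$\lambda^*=\lambda\exp(v),\qquad a'=\mathsf g'+\mathbb 1(e=0)\,k_2\widetilde N,\qquad|v-\mathsf g|\le\sigma_y^2r.$$
*Here the law of $(\lambda,a)$ is at most $2\pi_e$. The functions $\mathsf g,\mathsf g'$ are centered Gaussian, with pointwise variances at most $\sigma_y^2,\sigma_x^2$. The configuration $\widetilde N$ satisfies $E\exp(|\widetilde N|/q)\le C$. Finally, $E[\{\exp v(y)-1\}^2\mid\lambda,a]=o(1)$ uniformly.*

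*Proof.* By (6), we can write $k_2(x,y)=\mathbf x(x)^\top\mathbf y(y)$ with finite-dimensional vectors satisfying $\|\mathbf x(x)\|_2\le\sigma_x$ and $\|\mathbf y(y)\|_2\le\sigma_y$. Put
$$\mathbf y_N=\sum_{y\in N}\mathbf y(y),\qquad\chi(N)=\exp(\|\mathbf y_N\|_2^2/2)\,\mathbb 1(|N|\le r).$$

**Step 1: bounds on $\chi$.** The choice of $\sigma_y$ gives $\chi(N)\le L^{|N|/20}$, and hence $\sup\chi\le n^{1/2}L^{1/20}$. It also gives $\chi(N)=1+o(1)$ uniformly on $\{|N|\le L^{2/5}\}$.

Under $P^k_{\lambda,a}$, the count $|N|$ is Poisson with mean at most $3q$, so $P(|N|=j)\le(9q/j)^j$. Therefore
$$E\big[\{1+\chi(N)\}3^{|N|};\ |N|>L^{2/5}\big]\le2\sum_{j>L^{2/5}}(27L^{-1/10})^j\le\exp(-L^{2/5}).\tag{14}$$
In particular, $E\{\chi(N)\mid\lambda,a\}=1+o(1)$ uniformly.

**Step 2: a change of measure.** Draw $(\lambda,a)$ from $\pi_e$. Then draw $(N,M)$ with kernel $0$ if $e=0$ and kernel $k_1$ if $e=1$. Let $Z,Z'$ be independent standard Gaussian vectors. Let $\mathbb Q_e$ be this joint law reweighted by
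$$\exp(Z^\top\mathbf y_N)\,\mathbb 1(|N|\le r)$$
and normalized. Put $v=Z^\top\mathbf y(\cdot)$ and $\lambda^*=\lambda\exp(v)$. The law $\mathbb Q_e$ has two descriptions.

1. The marginal law of $(\lambda,a,N,M)$ is the original one reweighted by $\chi(N)$. Given these variables, $Z$ is Gaussian with mean $\mathbf y_N$ and identity covariance.
2. Given $(\lambda,a,Z,Z')$, the pair $(N,M)$ has its original conditional law with $\lambda$ replaced by $\lambda^*$, conditioned on $|N|\le r$.

The first follows by completing the square. The second holds because the exponential weight equals $\prod_{y\in N}\exp v(y)$.

Let $\Pi_0$ be the $\mathbb Q_0$-law of $(\lambda^*,a,Z^\top\mathbf x)$. Let $\Pi_1$ be the $\mathbb Q_1$-law of $(\lambda^*,a,Z'^\top\mathbf x)$.

**Step 3: proof of (i).** Set $Y=Z^\top\mathbf x$ under $\mathbb Q_0$, and $Y=(Z'+\mathbf y_N)^\top\mathbf x$ under $\mathbb Q_1$. By the first description, the conditional law of $Y$ given $(N,M)$ is the same in both cases. The two laws of $(N,M,Y)$ thus differ by at most $4n^{-4}\sup\chi=o(n^{-3})$.

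By the second description, it remains to remove the conditioning on $|N|\le r$. Every Poisson variable $\mathsf P$ satisfies
$$P(\mathsf P>r)\le(r+1)\,P(\mathsf P=r\mid\mathsf P\le r).$$
If the mean is at least $r$, the probabilities increase up to $r$, and the right side is at least one. Otherwise, a geometric series gives $P(\mathsf P>r)\le rP(\mathsf P=r)$. Removing the conditioning therefore changes each law by at most
$$2(r+1)\,\mathbb Q_e(|N|=r)\le4(r+1)(9q/r)^rL^{r/20}\le4(r+1)L^{-r/2}\le4(r+1)n^{-5}.$$
This proves (i).

**Step 4: proof of (ii).** Let $\widetilde N$ be the source configuration under $\mathbb Q_e$, and put $\mathsf g=(Z-\mathbf y_{\widetilde N})^\top\mathbf y$. Put $\mathsf g'=(Z-\mathbf y_{\widetilde N})^\top\mathbf x$ if $e=0$, and $\mathsf g'=Z'^\top\mathbf x$ if $e=1$. The representation and the Gaussian claims follow from the first description. Step 1 gives the bound $2\pi_e$. With the Poisson moment generating function, it also gives the exponential moment of $|\widetilde N|$.

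Given $(\lambda,a,\widetilde N)$, the variable $v(y)$ is Gaussian. Its variance is at most $\sigma_y^2$, and its mean is at most $\sigma_y^2|\widetilde N|$ in absolute value. The conditional mean of $\{\exp v(y)-1\}^2$ is therefore $o(1)$ when $|\widetilde N|\le L^{2/5}$, and at most $L$ when $|\widetilde N|\le r$. The last claim now follows from (14). ∎

## C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3(a)

It suffices to construct close mixtures for $\phi_0=0$. Indeed, adding independent offspring of the leaders' events, with intensities $\phi_0W_{ij}f$, maps $P_{\phi,\mu}$ to $P_{\phi+\phi_0,\mu}$. This operation cannot increase total variation distance.

**Step 1: parameters.** For a class $J$ of leaders, put $W_{iJ}=\sum_{j\in J}W_{ij}$. Let
$$D=\min(d/q,\ L^2/q^2),\qquad\theta=\delta/q.$$
Then $1\le D\le L^2$, and
$$\theta\le c\sqrt D/L,\qquad W_{iJ}\le1/D,\qquad\sum_JW_{iJ}\le1,\qquad\sum_iW_{iJ}\le Kq\le L.\tag{15}$$
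By Lemma 1, we may apply Lemma 3 to $k_1=\theta k^{\rm near}$ with $\varepsilon=Cc$. Next apply Lemma 4 with $k_2=\theta k^{\rm far}$ and $\sigma_y^2=(\log L)/(10r)$. Since $\sigma_y\asymp(\log L)/\sqrt L$ and $\nu(k_2)\le C\theta\log L$, we obtain
$$\sigma_x^2\le Cc^2D/L.\tag{16}$$

**Step 2: network priors.** Under hypothesis $e\in\{0,1\}$, draw an independent triple $(\lambda^*_{Jl},a_{Jl},a'_{Jl})$ from $\Pi_e$ for each class $J$ and each integer $0\le l<T$. Shift it in time by $l$ and extend it by zero. Define
$$\mu_j=\sum_l\lambda^*_{Jl}\qquad(j\in J),$$
$$\mu_i=\sum_{J,l}W_{iJ}a_{Jl}+\Big(1+\sum_{J,l}W_{iJ}a'_{Jl}\Big)_+\qquad(i\in\mathcal C_1).\tag{17}$$
All other nodes have background $1$. Followers with identical rows of $W$ receive identical backgrounds. Let $\bar P_e$ be the mixture of $P_{e\delta,\mu}$ under this prior.

**Step 3: the mixtures are close.** For each $(J,l)$, generate $(N_{Jl},M_{Jl},Y_{Jl})$ as in Lemma 4(i), shifted by $l$. There are at most $2n$ such blocks, so their joint laws differ by at most $2n^{-2}$. Apply the following randomized map under both hypotheses.

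1. Assign each point of $N_{Jl}$ to a uniformly chosen member of $J$.
2. Assign each point of $M_{Jl}$ to follower $i$ with probability $W_{iJ}/L$, and discard it with the remaining probability. This is possible by (15).
3. Add to each follower $i$ an independent Poisson process with intensity $(1+\sum_{J,l}W_{iJ}Y_{Jl})_+$.
4. Give all other nodes unit-rate Poisson processes, and restrict time to $[0,T]$.

Under hypothesis $0$, the output has law $\bar P_0$.

Under hypothesis $1$, at most two values of $l$ contribute at any time. Hence $\sum_{J,l}W_{iJ}a'_{Jl}(t)$ is centered Gaussian with variance at most $2\sigma_x^2/D\le Cc^2/L$. There are at most $4n^3$ pairs of a node and a grid cell. For small $c$, all these sums exceed $-1$ with probability $1-o(1)$.

On that event, which depends only on the prior draws, the positive parts are inactive. Since $\theta W_{iJ}=\delta W_{ij}$ for $j\in J$, the output is then model (1) with backgrounds (17), effect $\delta$, and $k^{\rm all}$ in place of $f$.

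Restore $f$ by coupling the Poisson offspring processes. By Lemma 1, the expected number of discrepancies is at most
$$C\Delta\sum_{i,j}W_{ij}\,EN_j(T)\le C\Delta n=o(1).$$
Here we used $E\lambda^*(y)\le C$, which follows from (18) below. Thus $\|\bar P_1-\bar P_0\|=o(1)$.

**Step 4: the priors lie mostly in $\mathcal M_2$.** We have
$$(\lambda^*-1)^2\le2(\lambda-1)^2+2\lambda^2\{\exp(v)-1\}^2.$$
Also $k_2\widetilde N\le F\delta|\widetilde N|/q$, and $\delta\le c$. Combining (7), (16) and Lemma 4(ii) gives the pointwise bounds
$$E(\lambda^*-1)^2\le Cc,\qquad Ea+|Ea'|\le Cc,\qquad Ea^2+Ea'^2\le CcD\tag{18}$$
for large $n$.

Let $X_{Jl}$ be independent variables, with at most two values of $l$. Then (15) gives
$$E\Big(\sum_{J,l}W_{iJ}X_{Jl}\Big)^2\le4\max_{J,l}|EX_{Jl}|^2+\frac2D\max_{J,l}EX_{Jl}^2.$$
It follows that $E\{\mu_i(t)-1\}^2\le Cc$ for all $i$ and $t$.

Put $\varrho=1-1/R$. Consider the root mean square of $\mu-1$ over all nodes and times, and the same quantity over leaders only. By Markov's inequality, both are at most $\varrho$ with probability at least $1-Cc/\varrho^2$. Since $1+\varrho\le R$, this event implies $\mu\in\mathcal M_2$. Choose $c$ so that its probability is at least $9/10$.

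**Step 5: conclusion.** By Step 3,
$$\bar P_0(\widetilde\phi\ge\delta/2)+\bar P_1(\widetilde\phi<\delta/2)\ge1-o(1).$$
One of the two terms is at least $1/2-o(1)$. Backgrounds outside $\mathcal M_2$ contribute at most $1/10$ to it. Hence some $\mu\in\mathcal M_2$ has error probability at least $1/3$ for large $n$. ∎

### C.2 Proof of Theorem 3(b)

Take classes of size $q=1$. Apply Lemma 4 with
$$\pi_0=\pi_1=\boldsymbol\delta_{(1,0)},\qquad k_1=0,\qquad k_2=\delta k^{\rm all},\qquad\sigma_y^2=\varepsilon^2/L,$$
where $\varepsilon>0$ will depend only on $R$. Lemma 1 gives $\sigma_x^2\le Cc^2d/(\varepsilon^2L)$. Choose $c$ so that $2\sigma_x^2/d\le\varepsilon^2/L$.

Define the priors by (17). The processes $M_{Jl}$ are now empty, so Step 3 of Section C.1 needs no bound on audience sizes. It again gives $\|\bar P_1-\bar P_0\|=o(1)$.

It remains to bound the backgrounds. A centered Gaussian variable with variance at most $\varepsilon^2/L$ exceeds $3\varepsilon$ in absolute value with probability at most $2n^{-9/2}$. Also $\sigma_y^2r=o(1)$. A union bound over nodes and cells shows that, with probability $1-o(1)$, every leader has $|\log\mu_j|\le4\varepsilon$ and every follower has
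$$|\mu_i(t)-1|\le3\varepsilon+F\delta\sum_{j,l}W_{ij}|\widetilde N_{jl}|.$$
The sum includes the at most two values of $l$ that contribute at time $t$.

Since $dW_{ij}\le1$, Jensen's inequality and Lemma 4(ii) give
$$E\exp\Big(d\sum_{j,l}W_{ij}|\widetilde N_{jl}|\Big)\le C^{2d}.$$
With probability $1-o(1)$, all the sums $\sum_{j,l}W_{ij}|\widetilde N_{jl}|$ are therefore at most $C(1+L/d)$. The restriction on $\delta$ gives $\delta(1+L/d)\le2c$. Taking first $\varepsilon$ and then $c$ small ensures that $\mu\in\mathcal M_\infty$ with probability $1-o(1)$. Step 5 of Section C.1 finishes the proof. ∎

### C.3 Proof of Theorem 4

The upper bounds follow from Theorem 2 and $\mathcal M_\infty\subset\mathcal M_2$. For the lower bounds, use Theorem 3 with $\phi_0=0$ and the largest permitted $\delta$, after decreasing $c$ so that $cK\le c_B$. Both hypotheses then belong to $\Theta$, and the risk is at least $\delta/6$. ∎
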